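# The Angular Speed Limit of Omnidirectional Multirotors with Rotor Lag

Claude

*Autonomous unpublished manuscript*

**Abstract**—The rotors of a multirotor lag in the body frame, while its position controller acts in the inertial frame. Unless the lag is cancelled exactly, rotation therefore alters the position loop. We ask how fast the vehicle may rotate, about an arbitrarily varying axis, before this loop loses stability. We answer in closed form for the geometric PD controller of Lee et al., with exact derivatives and identical unsaturated first-order rotors. Let $\alpha$ be the true time constant and $\hat\alpha$ the one used for compensation, and assume stability at constant attitude. Without compensation, the limit is $(k_v-\alpha k_p)/(\alpha\sqrt{mk_p})$. With compensation, it is infinite if and only if $|\sqrt{\alpha/\hat\alpha}-1|<k_v/\sqrt{mk_p}$. Under any rate bound, the worst growth rate is attained by a regular precession. If $\alpha\hat\alpha k_p\le m$, steady spins already determine the limit, and this threshold is sharp. Below the limit, we also characterize the worst root-mean-square hover error exactly.

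## I. Introduction

Omnidirectional multirotors can follow a position trajectory while their attitude moves freely [2]. During a fast rotation, even a constant inertial force is a rapidly varying command for the rotors, so their settling time matters. Lee et al. [1] model the thrust as a first-order lag and cancel it with a lead term. They prove almost global exponential stability when the time constant is known, and they measure smaller tracking errors than with an uncompensated baseline.

In practice the cancellation is inexact, and most controllers surveyed in [1] do not attempt it. The remaining lag turns the force away from its commanded direction. In [1], this effect explains the misdirected gravity compensation of the baseline. However, it also turns the feedback force, and a restoring force that is turned far enough sustains an orbit. This paper determines the angular rate at which that first becomes possible.

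Table I compares the related results. The closest multirotor result is [3], which treats tiltrotors with uncertain time constants and gives sufficient gain conditions for bounded errors under a backstepping law. Instability caused by actuator lag in a rotating frame is known for spinning missiles [4], [5]. Those studies use complex characteristic polynomials at a constant roll rate, as we do for steady spins.

**TABLE I. Stability results with actuator lag**

| Work | Time constant | Rotation | Conclusion |
|---|---|---|---|
| [1] | Known | Smooth reference | Sufficient condition for stability |
| [3] | Uncertain | Bounded reference | Sufficient condition for boundedness |
| [4], [5] | Given | Constant roll | Stability boundary |
| This paper | Any constant mismatch | Any motion of bounded rate | Exact limit and hover error for the position loop |

With a varying axis, the position loop is a nine-dimensional switched linear system. Exact growth rates of switched systems are available in special cases, such as the plane [6]. In general, even testing all periodic signals is insufficient [7]. Sufficient conditions follow from the circle criterion [8], $(D,G)$-scalings [9], and integral quadratic constraints [10]. Their converses typically allow uncertainties with memory (see [11]), whereas our uncertainty is a cross product with an angular velocity. We show that the usual quadratic constraints are nevertheless exact here. Like the primal method of [12], the proof works with integrated products of signals. A classical quadrature rule then replaces an arbitrary error history by a constant plus one circular motion, which fits in three-dimensional space.

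The contributions are as follows. i) We prove that regular precessions are the worst maneuvers for the position loop, and we compute its speed limit for every mismatch. ii) We give a sharp condition under which steady spins determine this limit, and we treat uncompensated PID control under a gain condition. iii) We determine the worst hover error below the limit. iv) For isotropic inertia, we find the first yaw rate at which the full nonlinear system loses local exponential stability in hover.

## II. Modeling

We use the model of [1], in which the rotors share a time constant $\alpha>0$ and do not saturate:

$$
\begin{aligned}
m\dot v&=-mg\hat z+RF, &\alpha\dot F&=F_{cmd}-F,\\
J\dot\omega&=-\omega\times J\omega+M, &\alpha\dot M&=M_{cmd}-M,
\end{aligned}\tag{1}
$$

and $\dot R=R[\omega]^\wedge$. Here $R\in SO(3)$ is the attitude, and $\omega,F,M$ are expressed in the body frame. The inertial unit vectors $\hat z$ and $\hat x$ are vertical and horizontal. With position error $e$ and positive gains, the controller is

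$$
\begin{aligned}
F_d&=R^T(-k_pe-k_v\dot e+mg\hat z+m\dot v_d),\\
F_{cmd}&=F_d+\hat\alpha\dot F_d,\qquad M_{cmd}=M_d+\hat\alpha\dot M_d .
\end{aligned}\tag{2}
$$

The moment $M_d$ is recalled in Section III-D. We allow any $\hat\alpha\ge0$. The design of [1] is $\hat\alpha=\alpha$, and its baseline is $\hat\alpha=0$. The derivatives in (2) are exact, as in the stability proofs of [1].

The rotational dynamics do not depend on the translational state, so the actual attitude is an input to the position loop. A *maneuver* is any Lipschitz curve $R(\cdot)$, and its *rate* is $\operatorname{ess\,sup}\|\omega\|$. Define

$$
a=\alpha\sqrt{\frac{k_p}{m}},\quad b=\frac{k_v}{\sqrt{mk_p}},\quad \rho=\frac{\hat\alpha}{\alpha},\quad k=\rho ab,\quad w=\alpha R\omega .
$$

Every bounded measurable $w$ comes from a maneuver. A prime denotes differentiation in $\tau=t\sqrt{k_p/m}$, and polynomials in $s$ act as differential operators in $\tau$. Put

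$$
N=s^2+bs+1,\qquad D=s^2+\rho(bs+1),\qquad P=asD+N .
$$

With $d=(mg\hat z+m\dot v_d)/k_p$, we have $RF=k_p(e''+d)$ and $RF_d=k_p(d-e-be')$. Moreover, $\alpha R\dot F=a(RF)'-w\times RF$, and likewise for $F_d$. Substitution in (1) and (2) gives, without approximation,

$$
Pe=w\times\big(De+(1-\rho)d\big)-(1-\rho)a\,d'. \tag{3}
$$

The difference $x$ of two solutions along the same maneuver obeys

$$
Px=w\times Dx, \tag{4}
$$

with state $X=(x,x',x'')$. Stability at constant attitude means that $P$ is Hurwitz, that is,

$$
(1+k)(\rho a+b)>a. \tag{5}
$$

For a rate bound $\bar\omega$, write $\bar w=\alpha\bar\omega$. Let $G(T)$ be the supremum of $\|X(T)\|/\|X(0)\|$ over nonzero solutions with $\|w\|\le\bar w$. Since $G$ is submultiplicative and locally bounded,

$$
\Lambda=\lim_{T\to\infty}\frac{\log G(T)}T=\inf_{T>0}\frac{\log G(T)}T .
$$

The loop is *stable up to rate* $\bar\omega$ if $\Lambda<0$. This is exponential stability of (4), uniformly over all maneuvers of rate at most $\bar\omega$. By (3), it implies bounded errors whenever the reference acceleration and jerk are bounded.

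A *steady spin* has constant $w$. A *precession* has $w=Q(\tau)w_0$, where $Q(\tau)=\exp(\nu\tau[\hat z]^\wedge)$ and $\nu$ is constant. Its attitude is a product of two uniform rotations.

## III. Worst-Case Analysis

We first reduce arbitrary maneuvers to precessions. We then treat translational stability, the hover error, and the full system.

### A. Reduction to Precessions

For real polynomials $A,B$, define the polynomial $[A,B]$ by

$$
[A,B](\nu^2)=\operatorname{Re}\big(A(i\nu)\overline{B(i\nu)}\big).
$$

Given $x$ on an interval $I$, let $\mu_j=\int_I\|x^{(j)}\|^2$, and let $\mathcal L$ be the linear functional with $\mathcal L(y^j)=\mu_j$. If $A$ and $B$ have degree at most three, integration by parts gives

$$
\int_I Ax\cdot Bx=\mathcal L([A,B])+V_{A,B}(X)\big|_{\partial I}, \tag{6}
$$

where $V_{A,B}$ is a fixed quadratic form. We write

$$
p=[P,P],\qquad q=[P,D],\qquad r=[D,D],\qquad \phi=p-\bar w^2r .
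$$

The polynomials $q$ and $r$ have degree at most two, and $\phi$ is cubic with positive leading coefficient.

A *circle* is a function $x=Q(\tau)(h\hat z+\sqrt c\,\hat x)$ with $h\in\mathbb R$ and $c\ge0$. It satisfies, pointwise,

$$
Ax\cdot Bx=h^2[A,B](0)+c\,[A,B](\nu^2). \tag{7}
$$

Suppose that $u=Qu_0$ and $\eta=Q\eta_0$ satisfy $u\cdot\eta=0$ and $\|u\|\le\bar w\|\eta\|$. Then

$$
u=w\times\eta\quad\text{for}\quad w=\frac{\eta\times u}{\|\eta\|^2}, \tag{8}
$$

where we take $w=0$ if $\eta=0$. This $w$ is a precession with $\|w\|\le\bar w$.

The next statement is the two-node Gauss–Radau rule of classical moment theory [13].

*Proposition 1:* (Two nodes suffice) Let $\mu_0\ge h^2$ and $\mu_1,\mu_2,\mu_3\ge0$ satisfy

$$
\mu_1^2\le(\mu_0-h^2)\mu_2,\qquad \mu_2^2\le\mu_1\mu_3. \tag{9}
$$

Then there are $c_0\ge h^2$ and $c_1,y\ge0$ such that $\mathcal L(f)=c_0f(0)+c_1f(y)$ whenever $\deg f\le2$. For cubic $f$ with positive leading coefficient, $\mathcal L(f)\ge c_0f(0)+c_1f(y)$.

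*Proof.* If $\mu_1=0$, then $\mu_2=0$, and we take $c_0=\mu_0$ and $c_1=y=0$. Otherwise $\mu_2>0$, and we take $y=\mu_2/\mu_1$, $c_1=\mu_1^2/\mu_2$, and $c_0=\mu_0-c_1$. The moments of order at most two agree, and (9) gives $c_0\ge h^2$ and $c_1y^3\le\mu_3$. ∎

*Proposition 2:* (Precessions attain the worst growth rate) Consider (4) for any real polynomials with $\deg P=3$ and $\deg D\le2$, and any $\bar w\ge0$.

(a) Some precession with $\|w\|\le\bar w$ has a solution equal to $\exp(\Lambda\tau)$ times a nonzero circle.

(b) If $P$ is Hurwitz, then $\Lambda\ge0$ if and only if there are $c_0,c_1,y\ge0$ with $c_0+c_1>0$ and

$$
c_0q(0)+c_1q(y)=0,\qquad c_0\phi(0)+c_1\phi(y)\le0. \tag{10}
$$

*Proof.* If (10) holds, take the circle with $h^2=c_0$, $c=c_1$, and $\nu^2=y$. By (7) and (8), with $u=Px$ and $\eta=Dx$, it solves (4) along an admissible precession. Its state has constant norm, so $\Lambda\ge0$.

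Next we show that (10) follows from this property:

(H) There are admissible solutions $X_n$ on compact intervals $I_n$, with $\int_{I_n}\|X_n\|^2=1$, whose endpoint values tend to zero.

By (4), $\|x'''\|$ is at most a constant times $\|X\|$. The four moments are thus bounded, and they converge along a subsequence. In the limit, $\mu_0+\mu_1+\mu_2=1$. Up to vanishing boundary terms,

$$
\int\|x'\|^2=-\int x\cdot x'',\qquad \int\|x''\|^2=-\int x'\cdot x'''.
$$

The Cauchy–Schwarz inequality therefore gives (9) with $h=0$. Equation (4) implies $Px\cdot Dx=0$ and $\|Px\|\le\bar w\|Dx\|$. Hence (6) gives $\mathcal L(q)=0$ and $\mathcal L(\phi)\le0$ in the limit, and Proposition 1 yields (10).

For (a), factoring $\exp(\Lambda\tau)$ out of $x$ replaces $P(s),D(s)$ by $P(s+\Lambda),D(s+\Lambda)$. We may thus assume $\Lambda=0$, and it suffices to prove (H). If (H) fails, there is $C>0$ such that all admissible solutions satisfy, on every interval,

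$$
\int_{\tau_0}^{\tau_1}\|X\|^2\le C\big(\|X(\tau_0)\|^2+\|X(\tau_1)\|^2\big).
$$

Let $T>1$. Since $G(2T)\ge1$, some solution has $\|X(0)\|=1$ and $\|X(2T)\|\ge1/2$. The function $U(\tau)=\int_\tau^{2T-\tau}\|X\|^2$ satisfies $U\le-CU'$ on $[0,T]$. Consequently,

$$
U(T-1)\le5C\exp\big(-(T-1)/C\big)\|X(2T)\|^2 .
$$

At some $\tau\in[T-1,T+1]$ we have $\|X(\tau)\|^2\le U(T-1)$, so

$$
G(2T-\tau)^2\ge\frac{\exp((T-1)/C)}{5C}.
$$

Letting $T\to\infty$ gives $\Lambda\ge1/(2C)$, a contradiction.

It remains to derive (10) when $P$ is Hurwitz and $\Lambda\ge0$. Take the precession $Qw_0$ from (a), and consider $w=\theta Qw_0$ for $0\le\theta\le1$. In the coordinates $(Q^Tx,Q^Tx',Q^Tx'')$, the system is time invariant. It is Hurwitz at $\theta=0$ and has the eigenvalue $\Lambda$ at $\theta=1$. For some $\theta$ it therefore has an eigenvalue on the imaginary axis. This gives a solution whose state is bounded and bounded away from zero. Its normalized restrictions to $[0,n]$ satisfy (H). ∎

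### B. Translational Stability

For the polynomials of Section II and $y=\nu^2$, we have $N(i\nu)\overline{D(i\nu)}=q+i(\rho-1)b\nu y$, and

$$
\begin{aligned}
q&=(1-y)(\rho-y)+\rho b^2y,\\
r&=(\rho-y)^2+\rho^2b^2y,\\
p&=a^2yr+2ab(\rho-1)y^2+(1-y)^2+b^2y .
\end{aligned}\tag{11}
$$

*Theorem 1:* (Exact speed limit) Assume (5). The position loop is stable up to rate $\bar\omega$ if and only if $\bar\omega<\Omega_*$, where $\Omega_*$ is given as follows.

(i) If $\hat\alpha=0$, then

$$
\Omega_*=\frac{b-a}{\alpha}=\frac{k_v-\alpha k_p}{\alpha\sqrt{mk_p}} .
$$

(ii) If $\hat\alpha>0$ and

$$
\left|\sqrt{\alpha/\hat\alpha}-1\right|<\frac{k_v}{\sqrt{mk_p}}, \tag{12}
$$

then $\Omega_*=\infty$. The constants in the exponential estimate for (4) can be chosen independently of the rate.

(iii) If $\hat\alpha>0$ and (12) fails, then $q$ has roots $y_1\le y_2$ strictly between $1$ and $\rho$. With $\gamma=1-1/\rho$, put

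$$
W(y)=\frac1{\rho-1}\left[a^2(\rho-y)+\frac{\rho(k+\gamma)^2}{\rho-y}-k^2-\gamma(1+2k)\right],
$$

$$
y_0=\rho-\operatorname{sgn}(\rho-1)\frac{\sqrt\rho\,|k+\gamma|}{a}.
$$

Then $\Omega_*=\sqrt{W(y_*)}/\alpha$, where $y_*$ is the point of $[y_1,y_2]$ nearest to $y_0$.

*Proof.* By Proposition 2, we must decide when (10) is solvable.

(i) Here $q=y(y-1)$ and $\phi(0)=1$. The inequality in (10) forces $c_1>0$ and $y>0$, and the equation then forces $y=1$. Thus (10) is solvable exactly when $\phi(1)=(b-a)^2-\bar w^2\le0$.

(ii) We give a Lyapunov function of circle-criterion type. By (12), we can choose $\xi$ with

$$
(1-\sqrt\rho)^2<\xi<\min\{\rho b^2,\,1+\rho\}.
$$

The function

$$
V=\frac a2\|Dx\|^2+\frac{(1+\rho)b}2\|x'\|^2+\xi\,x\cdot x'+\rho b\|x\|^2
$$

is positive definite, since $\xi^2<2\rho(1+\rho)b^2$. Equation (4) gives $a\,Dx\cdot(Dx)'=-Dx\cdot Nx$, whence

$$
V'=-\|x''\|^2-(1+\rho-\xi)\,x\cdot x''-\rho\|x\|^2-(\rho b^2-\xi)\|x'\|^2 .
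$$

This form does not involve $w$. It is negative definite because $0<1+\rho-\xi<2\sqrt\rho$.

(iii) We have $q(0)=\rho>0$ and $q(\sqrt\rho)=\sqrt\rho\,(\rho b^2-(1-\sqrt\rho)^2)\le0$, so the roots are positive. By (11), they satisfy $(1-y)(\rho-y)<0$.

In (10), necessarily $c_1>0$, and we normalize $c_1=1$. Then $c_0=-q(y)/\rho$, which is nonnegative exactly on $[y_1,y_2]$. The inequality becomes $p-q/\rho\le\bar w^2(r-\rho q)$. From (11),

$$
\begin{aligned}
r-\rho q&=(\rho-1)y(\rho-y)>0,\\
p-q/\rho&=y\left[a^2(\rho-y)^2+k^2y+\gamma\big((1+2k)y-1\big)\right].
\end{aligned}
$$

The second expression divided by the first is $W(y)$. Between $1$ and $\rho$, this function is a constant plus a positive multiple of

$$
a^2|\rho-y|+\frac{\rho(k+\gamma)^2}{|\rho-y|}.
$$

Its minimum over $[y_1,y_2]$ is therefore attained at $y_*$. ∎

Let $\Omega_s\in(0,\infty]$ be the least rate of a steady spin for which (4) is not exponentially stable. Clearly $\Omega_*\le\Omega_s$.

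*Proposition 3:* (When a steady spin is the worst maneuver) Assume (5), and let $\beta=a\sqrt\rho=\sqrt{\alpha\hat\alpha k_p/m}$. If $\beta\le1$, then $\Omega_*=\Omega_s$. In case (iii), $y_*$ is then the root of $q$ nearest to $1$, and

$$
\Omega_*=\frac{|(1+k)y_*-1|}{\hat\alpha\,b\sqrt{y_*}}. \tag{13}
$$

In contrast, for fixed $\beta>1$ and $\rho>1$,

$$
\lim_{b\to0}\frac{\Omega_*}{\Omega_s}=\frac{\sqrt{2\beta-1}}{\beta}<1. \tag{14}
$$

*Proof.* For constant $w$, identify the plane normal to the spin axis with $\mathbb C$. The axial and transverse characteristic polynomials are $P$ and $P-i\|w\|D$. The latter has a root at $i\sqrt y$ or $-i\sqrt y$ exactly when $r(y)>0$, $q(y)=0$, and $\|w\|^2=p(y)/r(y)$. By continuity of the roots, $\alpha\Omega_s=b-a$ in case (i), and $(\alpha\Omega_s)^2=\min\{W(y_1),W(y_2)\}$ in case (iii). In case (ii), both limits are infinite.

Consider case (iii) with $\beta\le1$, and put $K=1+k$. Then

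$$
|y_0-\rho|\ge\rho|k+\gamma|=|\rho K-1|.
$$

If $\rho>1$, this gives $y_0<1$, so $y_*=y_1$.

If $\rho<1$, we use

$$
k^2\le\rho b^2=q(1)=(1-y_1)(1-y_2)\le(1-y_1)^2,
$$

which gives $Ky_1\le(2-y_1)y_1<1$. By (5), also

$$
K^2q(1/K)=\rho b\,[K(\rho a+b)-a]>0 .
$$

Thus $1/K$ exceeds $y_1$ and lies outside $[y_1,y_2]$, so $Ky_2<1$. Since $y_1y_2=\rho$,

$$
y_0-\rho\ge1-\rho K>1-y_1>y_2-\rho .
$$

Hence $y_*=y_2$. In both cases $\Omega_*=\Omega_s$, and the real part of $P(i\nu)=i\|w\|D(i\nu)$ gives (13).

Finally, fix $\beta>1$ and $\rho>1$, so that (5) holds. As $b\to0$, we have $y_1\to1$, $y_2\to\rho$, and $y_0\to\rho-(\rho-1)/\beta\in(1,\rho)$. It follows that $W(y_1)\to a^2$, $W(y_2)\to\infty$, and $W(y_0)\to(2\beta-1)/\rho$. This proves (14). ∎

For large $\beta$, testing only steady spins can therefore overestimate the safe rate by an arbitrarily large factor.

Many of the controllers surveyed in [1] have integral action and no lag compensation. To cover this case, add $-k_i\int e\,dt$ inside the parentheses in (2), and put $\chi=k_i\sqrt m/k_p^{3/2}>0$.

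*Proposition 4:* (Cost of integral action) Let $\hat\alpha=0$ and $w_*=b-a-\chi>0$, and assume $2\chi w_*\le1$. The PID position loop is stable up to rate $\bar\omega$ if and only if $\bar\omega<w_*/\alpha$.

*Proof.* The difference of two integrated errors obeys (4) with

$$
P=as^4+s^3+bs^2+s+\chi,\qquad D=s^3,
$$

and state $X=(x,x',x'',x''')$. The polynomial $P$ is Hurwitz because $w_*>0$. Since $P(-i)=iw_*D(-i)$, a steady spin with $\|w\|=w_*$ has a nondecaying solution.

For sufficiency, note that $p=(ay^2-by+\chi)^2+y(1-y)^2$, $q=y^2(y-1)$, and $r=y^3$. The polynomial

$$
p-w_*^2r-(y-1)^2\big[(ay-\chi)^2+(1-2\chi w_*)y\big]
$$

has degree at most three. It vanishes at $1$ and to second order at $0$, so it equals $\lambda q$ for some real $\lambda$.

If $\bar w<w_*$, the quartic $\phi-\lambda q$ is thus positive on $[0,\infty)$. By spectral factorization, it equals $\varepsilon(1+y+y^2+y^3)+[S,S]$ for some $\varepsilon>0$ and a real quartic $S$. Identity (6) holds for quartics with the enlarged state. It gives a quadratic form $V$ with

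$$
0\ge\|Px\|^2-\bar w^2\|Dx\|^2-\lambda Px\cdot Dx=\varepsilon\|X\|^2+\|Sx\|^2+V(X)' .
$$

Integrating along the decaying solutions with $w=0$ shows that $V$ is positive definite. Hence $V$ is a common strict Lyapunov function. ∎

### C. Hover Error

We return to PD control and let the desired position be constant. With $\delta=(1-\rho)mg/k_p$, equation (3) reads

$$
Pe=w\times(De+\delta\hat z). \tag{15}
$$

Let $\mathcal E(\bar\omega)$ be the supremum of $\limsup_{T\to\infty}\big(\frac1T\int_0^T\|e\|^2\big)^{1/2}$ over all initial states and all maneuvers of rate at most $\bar\omega$.

*Theorem 2:* (Exact worst-case hover error) Assume (5) and $\bar\omega<\Omega_*$. Restricting to precessions does not change $\mathcal E(\bar\omega)$. Its square is the supremum of $h^2+c$ over $h\in\mathbb R$ and $c,y\ge0$ satisfying

$$
\begin{aligned}
h(\rho h+\delta)+c\,q(y)&=0,\\
h^2+c\,p(y)&\le\bar w^2\big[(\rho h+\delta)^2+c\,r(y)\big].
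\end{aligned}\tag{16}
$$

If $\hat\alpha>0$ and (12) holds, put $\sigma=(1+\rho-\rho b^2)/(2\sqrt\rho)<1$. Then the worst error over all rates is

$$
\mathcal E_\infty=\frac{mg}{k_p}\left|\frac\alpha{\hat\alpha}-1\right|\cdot
\begin{cases}1,&\sigma\le1/\sqrt2,\\[2pt] \dfrac1{2\sigma\sqrt{1-\sigma^2}},&\sigma>1/\sqrt2 .\end{cases}\tag{17}
$$

*Proof.* If (16) holds, apply (8) to the corresponding circle $e$, with $u=Pe$ and $\eta=De+\delta\hat z$. This gives a solution of (15) along an admissible precession, with $\|e\|^2=h^2+c$.

Conversely, take any admissible solution. Its state is bounded by Theorem 1. Choose times $T_n\to\infty$ along which the average of $\|e\|^2$ tends to its upper limit. Passing to a subsequence, let the averages of $\|e^{(j)}\|^2$ tend to $\mu_j$ for $0\le j\le3$, and let the average of $e\cdot\hat z$ tend to $h$.

The averages of $e',e'',e'''$ tend to zero, as do the boundary terms in (6) divided by $T_n$. The Cauchy–Schwarz argument of Proposition 2, applied to $e-h\hat z$, gives (9). Now average the relations

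$$
Pe\cdot(De+\delta\hat z)=0,\qquad \|Pe\|^2\le\bar w^2\|De+\delta\hat z\|^2,
$$

using $P(0)=1$ and $D(0)=\rho$. Proposition 1 gives $c_0\ge h^2$ and $c_1,y\ge0$ with $c_0+c_1=\mu_0$ and

$$
\begin{aligned}
c_0q(0)+c_1q(y)+\delta h&=0,\\
c_0\phi(0)+c_1\phi(y)-2\bar w^2\rho\delta h&\le\bar w^2\delta^2 .
\end{aligned}\tag{18}
$$

Fix $y$. The left sides of (18) are two linear functions of $(h,c_0,c_1)$, so both are constant along some line through the present point. Move along this line in a direction in which $c_0+c_1$ does not decrease.

The ray must meet the boundary of $\{c_0\ge h^2,\ c_1\ge0\}$. Otherwise its direction would have zero $h$-component and nonnegative remaining components. Those components would solve (10), contrary to $\bar\omega<\Omega_*$.

If $c_0=h^2$ at the boundary point, then (18) is (16) with $c=c_1$. If $c_1=0$, it is (16) with $c=c_0-h^2$ and $y=0$. In both cases $h^2+c\ge\mu_0$, which proves the first claims.

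Under (12), the polynomial $q=(y-\sigma\sqrt\rho)^2+\rho(1-\sigma^2)$ is positive on $[0,\infty)$. The equation in (16) then gives

$$
h=-\frac{\theta\delta}\rho,\qquad c=\frac{\delta^2\theta(1-\theta)}{\rho\,q(y)},\qquad 0\le\theta\le1 .
$$

If $\delta=0$, the error is zero. Otherwise, each $\theta<1$ satisfies the inequality in (16) for sufficiently large $\bar w$. With $\kappa=\rho/\min_{y\ge0}q$, we obtain

$$
\mathcal E_\infty^2=\frac{\delta^2}{\rho^2}\max_{0\le\theta\le1}\big[\theta^2+\kappa\theta(1-\theta)\big].
$$

The maximum is $1$ for $\kappa\le2$ and $\kappa^2/(4\kappa-4)$ otherwise. Since $\kappa=1$ for $\sigma\le0$ and $\kappa=1/(1-\sigma^2)$ for $\sigma>0$, formula (17) follows. ∎

For the baseline, choosing $h=0$ and $y=1$ in (16) shows that the error diverges as the rate approaches the limit:

$$
\mathcal E(\bar\omega)\ge\frac{mg}{k_p}\frac{\bar\omega}{\sqrt{\Omega_*^2-\bar\omega^2}}. \tag{19}
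$$

### D. The Full System in a Spinning Hover

We now include the attitude controller of [1]. Let $J=J_0I$, let the desired position be constant, and let $R_d=\exp(t\Omega[\hat z]^\wedge)R_0$ with $\Omega\ge0$. The desired body rate $\omega_d$ is then constant. Put $E=R_d^TR$, $\zeta=E^T\omega_d$, and $e_\omega=\omega-\zeta$. The desired moment of [1] becomes

$$
M_d=-k_Re_R-k_\omega e_\omega+J_0\dot\zeta,\qquad e_R=\frac{[E-E^T]^\vee}{2\sqrt{1+\operatorname{tr}E}} .
$$

Define

$$
n_0=\frac{k_R}2,\quad n_1=k_\omega+\frac{\hat\alpha k_R}2,\quad n_2=J_0+\hat\alpha k_\omega,\quad n_3=\alpha J_0,
$$

$$
\Omega_R=\frac{n_1n_2-n_0n_3}{J_0|\alpha-\hat\alpha|\sqrt{n_0n_2}},
$$

with $\Omega_R=\infty$ when $\hat\alpha=\alpha$.

*Theorem 3:* (Spin limit of the full system) In this setting, assume (5) and $n_1n_2>n_0n_3$. Zero tracking error is an equilibrium. It is locally exponentially stable for $\Omega<\min\{\Omega_s,\Omega_R\}$, and it fails to be so at this minimum, if finite. It is unstable for every $\Omega>\Omega_R$ and, when $\hat\alpha=0$, also for every $\Omega>\Omega_*$.

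*Proof.* On the reference, $F_d$ and $M_d$ are constant, so zero error is an equilibrium for every $\hat\alpha$. In coordinates rotating with $R_d$, the closed loop is autonomous and smooth near this equilibrium. Its linearization is block triangular. The translational block is (4) with $w=\alpha\Omega\hat z$, written in the rotating frame.

Since $M=J_0(\dot e_\omega+\dot\zeta)$, the rotational equation is

$$
J_0(\alpha\ddot e_\omega+\dot e_\omega)+\Big(1+\hat\alpha\frac d{dt}\Big)(k_Re_R+k_\omega e_\omega)=J_0(\hat\alpha-\alpha)\ddot\zeta .
$$

Write $E=\exp[\vartheta]^\wedge$. To first order, $e_R=\vartheta/2$, $e_\omega=\dot\vartheta$, and $\zeta=\omega_d+\omega_d\times\vartheta$. Thus

$$
n_3\dddot\vartheta+n_2\ddot\vartheta+n_1\dot\vartheta+n_0\vartheta=J_0(\hat\alpha-\alpha)\,\omega_d\times\ddot\vartheta .
$$

In the time $t\sqrt{n_0/n_2}$, this is (4) with $\rho=0$ and with $a,b,w$ replaced by

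$$
\frac{n_3\sqrt{n_0}}{n_2^{3/2}},\qquad \frac{n_1}{\sqrt{n_0n_2}},\qquad \frac{J_0(\hat\alpha-\alpha)\omega_d}{n_2}.
$$

Its threshold $\|w\|=b-a$ corresponds to $\Omega=\Omega_R$.

For $\rho=0$, the polynomial $P-i\|w\|s^2$ has an imaginary root only at this threshold. As $\|w\|\to\infty$, one root is asymptotic to $\exp(-i\pi/4)/\sqrt{\|w\|}$. A root therefore lies in the open right half-plane at every rate above the threshold. The claims follow from the standard linearization theorems [14]: local exponential stability is equivalent to a Hurwitz linearization, and an eigenvalue with positive real part implies instability. ∎

The two loops thus respond differently to a mismatch. The position loop tolerates the whole range (12) at every rate. The attitude loop is destabilized by any nonzero mismatch at a sufficiently high spin rate.

## IV. Evaluation on a Published Platform

We evaluate the formulas for the octorotor of [1]. Its parameters, in SI units, are $m=1.481$, $\alpha=0.07$, $k_p=10$, $k_v=3.7$, $k_R=3.07$, and $k_\omega=0.315$. We approximate its inertia by $0.020\,I$. Then $a\approx0.182$ and $b\approx0.961$. The values in Table II are model predictions and have not been tested in flight. Every column has $\beta<1$, so $\Omega_s=\Omega_*$.

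**TABLE II. Speed limits and worst hover error**

| $\hat\alpha/\alpha$ | 0 | 0.1 | 0.2 | 0.25 | 0.5 | 0.8 | 1 | 1.25 |
|---|---|---|---|---|---|---|---|---|
| $\Omega_*$ (rad/s) | 11.1 | 13.9 | 19.4 | 27.9 | ∞ | ∞ | ∞ | ∞ |
| $\Omega_R$ (rad/s) | 16.9 | 21.9 | 28.0 | 31.6 | 60.8 | 192 | ∞ | 203 |
| $\mathcal E_\infty$ (m) | – | – | – | – | 1.46 | 0.36 | 0 | 0.29 |

The baseline loses position stability in a pure yaw spin at about 1.8 revolutions per second. Its attitude loop is still stable at that rate. The term $F\times\omega$, which accounts for rotation-induced errors in [1], vanishes along this reference, so it gives no warning of the instability.

The multi-axis experiment of [1] commands a peak rate of about 6.5 rad/s, or 58% of the baseline limit. By (19), a suitable precession at that rate already produces a baseline hover error above 1 m. With compensation, the position loop is stable along every maneuver throughout the range $0.0015\le\alpha/\hat\alpha\le3.84$.

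## V. Conclusion and Future Work

For identical unsaturated first-order rotors and exact derivatives, we determined the angular speed limit of the geometric PD position loop over all attitude motions, together with the worst hover error below that limit. Both problems reduce to regular precessions. When $\alpha\hat\alpha k_p\le m$, stability of all steady spins up to a given rate guarantees stability of the position loop along every maneuver up to that rate.

Unequal rotor time constants couple the force and moment channels and are not covered here. Neither are saturation and filtered derivatives. A filter raises the order of the loop, so the quadrature argument can require two circular motions, which do not fit in orthogonal planes of $\mathbb R^3$. Whether precessions remain the worst maneuvers in that setting is open.
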